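# On the Shapes of the Receiver Operating Characteristic Curves of a Repeated Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharya and Hughes related the direction in which a concave ROC curve leans (TPP- or TNP-asymmetry) to the order of the two Kullback-Leibler divergences between signal and noise. This order is unchanged when a test is repeated independently and the readings are combined by their likelihood ratio. We show that the shape of the curve can nevertheless come and go in an arbitrary pattern. Given *any* numbers $a>b>0$ and *any* set $S$ of positive integers, we construct a test with divergences exactly $a$ and $b$, and with a strictly concave, differentiable ROC curve, whose curve for $n$ readings is TPP-asymmetric if and only if $n\in S$. This determines all the sequences of shapes that can accompany a given pair of finite divergences. The slope at the origin can be kept finite when $S$ omits only finitely many integers. For some other sets, such as the odd numbers, no strictly concave curve with finite slope will do.

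**Key words and phrases:** Asymmetry, hockey-stick divergence, Kullback-Leibler divergence, repeated observations, *ROC*.

**1. Introduction.** A diagnostic test produces a reading whose law is $P$, with density $f_1$, for a *signal*, and $Q$, with density $f_2$, for *noise*. Its receiver operating characteristic (ROC) curve records the true positive proportion (TPP) attained at each false positive proportion. We assume that $P\neq Q$ and that the two laws have the same null sets. A concave ROC curve is the curve obtained by thresholding the likelihood ratio $W=f_1/f_2$ [4], and we consider only such curves.

The curve $R$ depends only on the law $\rho$ of $W$ under $Q$, which is a probability measure on $(0,\infty)$ with mean 1. We therefore call $\rho$ itself a *test*. Every such $\rho$ comes from continuous signal and noise variables: let $f_2=1$ on $(0,1)$ and let $f_1$ be the quantile function of $\rho$, so that $R(u)=\int_{1-u}^1f_1$. Thus $R$ is strictly concave exactly when $\rho$ is atomless, and it is continuously differentiable on $(0,1)$ when the support of $\rho$ is an interval. Its slope at the origin is $\sup W$, the upper end of that support.

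The reflection of $R$ in the negative diagonal is $R^*(u)=1-R^{-1}(1-u)$. It is the curve obtained by exchanging signal and noise. The two curves meet at the point $u^*$ with $u^*+R(u^*)=1$. We distinguish four *shapes*. The curve is *symmetric* if $R=R^*$. If it is not symmetric, it is *TPP-asymmetric* when $R\ge R^*$ on $[0,u^*]$, *TNP-asymmetric* (for true negative proportion) when $R\le R^*$ there, and *mixed* otherwise. The definition of TPP-asymmetry in [1] asks for $R>R^*$ on $(0,u^*)$; we call such a curve *strictly* TPP-asymmetric. Our construction works for both definitions.

The *Kullback-Leibler divergences* (KLDs) of the test are
$$I(f_1|f_2)=\int w\ln w\,d\rho,\qquad I(f_2|f_1)=-\int\ln w\,d\rho .$$
We also put $\psi(\alpha)=\int w^\alpha d\rho$ and $\Lambda=\ln\psi$.

Now let $n$ readings be taken, independent given the true state. Their likelihood ratio $W_n$ is a product of $n$ independent copies of $W$, with $W_0=1$. We denote its ROC curve by $R_n$, and keep the letters $P,Q$ for the product laws. For $y\ge1$ define
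$$H_n(y)=E_Q(W_n-y)_+,\qquad H_n^*(y)=E_Q(1-yW_n)_+,\qquad \Delta_n=H_n-H_n^* .$$
Here $H_n$ and $H_n^*$ are the two *hockey-stick divergences*, and $\Delta_n(1)=0$. By the Neyman-Pearson lemma (see [10]),
$$H_n(y)=\max_{\mathcal E}\{P(\mathcal E)-yQ(\mathcal E)\}=\max_u\{R_n(u)-yu\},\qquad H_n^*(y)=\max_u\{R_n^*(u)-yu\},\tag{1}$$
where $\mathcal E$ ranges over events. The subscript is dropped when $n=1$.

Our question is which sequences of shapes $R_1,R_2,\dots$ can accompany a given pair of finite KLDs. Theorem 7 and Corollary 8 answer it.

**2. Examples and motivation.** The main theorem of [1] states that a TPP-asymmetric concave curve has $I(f_1|f_2)\ge I(f_2|f_1)$. It assumes (P1) that the slope at the origin is finite, and (P2) that the curve is nearly straight beyond $u^*$. On this basis [1] proposes the two KLDs as a summary of shape. The binormal and bi-gamma models had been examined from this point of view in [6].

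Combining repeated observations is a classical topic in detection theory [5]. It multiplies both KLDs by $n$, so their order never changes. One might therefore hope to strengthen the theorem of [1] to a statement about the curves $R_n$: for instance, that TPP-asymmetry persists, or that it holds for all large $n$, or that it recurs with some regularity.

A yes/no test disposes of the first hope. Let the true and false positive proportions be $1/2$ and $1/4$. Then $W$ is $2$ or $2/3$, and the KLDs are $0.144$ and $0.131$. By Lemma 1 below, the shape of $R_n$ is decided by the sign of $\Delta_n$. This function is concave between consecutive values of $W_n$, positive just below $2^n$, and zero from $2^n$ on. It is thus enough to evaluate it at the values of $W_n$ in $(1,2^n)$, which gives Table 1.

Table 1: Shapes of the ROC curves of a repeated yes/no test

| $n$ | deciding values | shape of $R_n$ |
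|---|---|---|
| 1 | none needed | TPP-asymmetric |
| 2 | $\Delta_2(4/3)=-1/16$ | mixed |
| 3 | $\Delta_3(8/3)=-1/192$ | mixed |
| 4 | $\Delta_4(16/9)=13/768$, $\Delta_4(16/3)=1/24$ | TPP-asymmetric |
| 5 | $\Delta_5(32/27)=-115/3456$ | mixed |

The first two rows are due to [7], the closest earlier work known to us. There $H_n$ and $H_n^*$ appear as the two privacy curves of a randomized algorithm run $n$ times, and this example shows that one curve may dominate the other for one run but not for two.

A related problem is to find the $n$ for which the curve $R_n$ of one test lies entirely above that of another. That set is closed under addition. It is shown in [9] that, for generic pairs of tests with bounded log likelihood ratios, it is empty or contains all large $n$. These results do not apply to $R_n$ and $R_n^*$, which must cross unless they coincide. We shall see that for TPP-asymmetry the corresponding set is subject to no restriction at all, even when both KLDs are prescribed.

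**3. Main results.** The first two lemmas express shape through $\Delta$ and draw the consequences for divergences.

**Lemma 1.** (i) $R\ge R^*$ on $[0,u^*]$ if and only if $\Delta\ge0$ on $[1,\infty)$. The same holds with both inequalities reversed. (ii) If $\rho$ is atomless and $\Delta>0$ on $(1,\sup W)$, then $R$ is strictly TPP-asymmetric.

*Proof.* For a point $z=(u,v)$, let $z^*=(1-v,1-u)$ and $\ell_y(z)=v-yu$. Then $\ell_y(z^*)-\ell_y(z)=(y-1)(u+v-1)$. Suppose $R\ge R^*$ on $[0,u^*]$, let $y\ge1$, and let $z$ be on the graph of $R^*$. If $u+v\le1$, then $z$ lies on or under $R$, so $\ell_y(z)\le H(y)$. Otherwise $\ell_y(z)\le\ell_y(z^*)\le H(y)$, because $z^*$ is on $R$. Hence $H^*(y)\le H(y)$ by (1).

Conversely, suppose $\Delta\ge0$. Fix $u\in(0,u^*)$ and let $y>0$ be the slope of a supporting line of $R$ at $u$. If $y>1$, then
$$R(u)=H(y)+yu\ge H^*(y)+yu\ge R^*(u).$$
If $y\le1$, reflect the line. It becomes a supporting line of $R^*$ with slope $1/y\geq 1$ at the abscissa $1-R(u)>u$. Therefore
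$$R^*(u)\le 1-u-\{1-R(u)-u\}/y\le R(u).$$
Exchanging signal and noise gives the reversed statement. In (ii) both curves are strictly concave. So $y<\sup W$, and the first inequality in each display is strict. $\square$

**Lemma 2.** Suppose that the KLDs are finite and that some $R_m$ is TPP-asymmetric. Then (i) $I(f_1|f_2)>I(f_2|f_1)$; (ii) $\psi(\alpha)<\psi(1-\alpha)$ for $\frac12<\alpha<1$, and $\psi'(\frac12)<0$; (iii) $\psi(1+\beta)>\psi(-\beta)$ for every $\beta>0$ with $\psi(-\beta)<\infty$.

*Proof.* Taking $m$ readings multiplies the KLDs by $m$ and replaces $\psi$ by $\psi^m$, so we may assume $m=1$. For a smooth convex $\phi$, Taylor's formula about $w=1$ gives the standard representation (see [8], [10])
$$E_Q\phi(W)-\phi(1)=\int_1^\infty\{\phi''(y)H(y)+y^{-3}\phi''(1/y)H^*(y)\}\,dy .$$
Apply it to $w\ln w$, to $-\ln w$ and to $w^\alpha/\{\alpha(\alpha-1)\}$. Whenever $\Delta\ge0$, and for $\alpha\geq\frac12$, $\alpha\ne1$, we obtain
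$$\begin{aligned}I(f_1|f_2)&=I(f_2|f_1)+\int_1^\infty\Delta(y)(y^{-1}-y^{-2})\,dy,\\ \psi(\alpha)&=\psi(1-\alpha)+\alpha(\alpha-1)\int_1^\infty\Delta(y)(y^{\alpha-2}-y^{-1-\alpha})\,dy .\end{aligned}\tag{2}$$
By Lemma 1, the continuous function $\Delta$ is nonnegative and not identically zero. So both integrals are positive when $\alpha>\frac12$. As $\Delta\le1$, we may differentiate at $\alpha=\frac12$, and this gives $\psi'(\frac12)=-\frac14\int_1^\infty\Delta(y)y^{-3/2}\ln y\,dy<0$. $\square$

Part (i) is the theorem of [1], in strict form and without (P1) or (P2).

The construction proceeds by small perturbations, measured in the total variation norm $\|\cdot\|$. For an atomless test, $\Delta_n$ has the continuous derivative
$$\Delta_n'(y)=E_Q\big[W_n1\{W_n<1/y\}-1\{W_n>y\}\big].$$
Hence $G_n(y)=\Delta_n(y)/(y-1)$ extends continuously to $y=1$. The integrand above is bounded by 1, so the functions $G_n,\tilde G_n$ of two atomless tests $\rho,\tilde\rho$ satisfy
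$$\sup_{y\ge1}|G_n(y)-\tilde G_n(y)|\le n\|\rho-\tilde\rho\|.\tag{3}$$
We shall also use the fact that if tests $\rho_j$ converge to a test $\rho$ in norm, then so do their signal laws $w\rho_j(dw)$, by Scheffé's argument.

The bound (3) controls finitely many $n$. The next lemma controls all large $n$ at once. Its first two cases adapt the large deviation comparison of [9]. The third deals with thresholds near $y=1$, where that comparison gives no information.

**Lemma 3.** Let $\rho$ be an atomless test satisfying the hypotheses of Lemma 2, and let $1<D<\sup W$. Let $\rho_j$ be atomless tests, all concentrated on one half-line $[e^{-K},\infty)$, with $\|\rho_j-\rho\|\to0$. Then there is an $N$ such that, for all $j,n\ge N$, the function $G_n$ of $\rho_j$ is positive on $[1,D^n]$.

*Proof.* If not, there is a sequence of triples $(j,n,t)$ with $j,n\to\infty$, $t\ge0$, $t/n\to x\in[0,\ln D]$ and $G_n(e^t)\le0$. All limits are taken along this sequence, and quantities with subscript $n$ refer to $\rho_j$. Put $Z_n=\ln W_n$. Let $\psi,\Lambda$ belong to $\rho$, and $\psi_j,\Lambda_j$ to $\rho_j$. Then $\Lambda_j\to\Lambda$ on $(-\infty,1]$. The KLDs of $\rho$ are $a=\Lambda'(1-)$ and $b=-\Lambda'(0)$, and $a>b$.

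Cramér's theorem, which needs no moment assumption [3], says that for independent copies $Z^{(i)}$ of a real variable $Z$,
$$\lim_{m\to\infty}\frac1m\ln\Pr(Z^{(1)}+\dots+Z^{(m)}\ge mz)=\gamma(z):=\inf_{\beta\ge0}\{\ln Ee^{\beta Z}-\beta z\}.$$
Take $Z=\ln W$ for the test $\rho$, under either signal or noise. We claim that, under the same state,
$$\liminf\frac1n\ln\Pr(Z_n\ge s)\ge\gamma(z)\quad\text{if } s/n\to z<\ln\sup W.\tag{4}$$
Fix $m$ and $z'\in(z,\ln\sup W)$, and divide the readings into $\lfloor n/m\rfloor$ blocks of length $m$ and a remainder. If every block contributes at least $mz'$, then $Z_n\ge nz'-m(|z'|+K)\ge s$ for large $n$. The probability for one block converges to its value for $\rho$. Now let $m\to\infty$ and then $z'\downarrow z$. Since $\gamma$ is finite and concave below $\ln\sup W$, it is continuous there, and (4) follows.

As $a>b$, the following three cases cover every $x$.

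*Case 1: $0<x<a$.* For $0\le\beta\le1$,
$$1-H_n(e^t)=E_Q\min(W_n,e^t)\le e^{\beta t}\psi_j(1-\beta)^n,\qquad 1-H_n^*(e^t)\ge Q(Z_n\ge-t).$$
Let $\beta_0$ minimize $\beta x+\Lambda(\beta)$ over $\beta\ge0$. It lies in $[0,1)$, since $\Lambda\ge0$ on $[1,\infty)$. By (4), we get the contradiction $\Delta_n(e^t)>0$ as soon as some $\beta\in[0,1]$ satisfies
$$\beta x+\Lambda(1-\beta)<\beta_0x+\Lambda(\beta_0).$$
If $\beta_0=0$, a small $\beta>0$ works because $x<a$. If $0<\beta_0<\frac12$, take $\beta=\beta_0$ and use Lemma 2(ii). If $\beta_0=\frac12$, take $\beta$ slightly below $\frac12$ and use $x-\Lambda'(\frac12)>0$. If $\beta_0>\frac12$, take $\beta=1-\beta_0$.

*Case 2: $x>b$.* For $\beta\ge0$,
$$H_n^*(e^t)\le Q(Z_n<-t)\le e^{-\beta t}\psi_j(-\beta)^n,\qquad H_n(e^t)=E_P(1-e^{t-Z_n})_+\ge\tfrac12P(Z_n\ge t+1).$$
The function $\Lambda(1+\beta)-\beta x$ is lower semicontinuous, and it tends to infinity with $\beta$ because $x<\ln\sup W$. Let $\beta_0$ minimize it over $\beta\geq0$. By (4), it suffices to find $\beta\geq0$ with
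$$\Lambda(-\beta)-\beta x<\Lambda(1+\beta_0)-\beta_0x.$$
If $\beta_0>0$, take $\beta=\beta_0$ and use Lemma 2(iii). If $\beta_0=0$, a small $\beta>0$ works because $x>b$.

*Case 3: $x=0$.* The function
$$h(\tau)=e^{-\tau/2}E_Q\min(W_n,e^\tau)=E_Q\,e^{Z_n/2-|Z_n-\tau|/2}$$
is continuously differentiable. We have $\Delta_n(e^t)=e^{t/2}\{h(-t)-h(t)\}$ and $G_n(1)=-2h'(0)$. Hence $h'(\tau)\ge0$ for some $\tau\in[-t,t]$, and $\tau/n\to0$.

On $[0,1]$ the function $\Lambda$ is strictly convex, vanishes at both ends, and has $\Lambda'(\frac12)<0$. So $\Lambda'(\alpha_0)=0$ for some $\alpha_0\in(\frac12,1)$. By convexity $\Lambda_j'\to\Lambda'$ on $(0,1)$, and we can choose $\alpha\to\alpha_0$ with $\Lambda_j'(\alpha)=\tau/n$. Let $\tilde E$ denote expectation when the factors of $W_n$ are independent with the tilted law $w^\alpha\rho_j(dw)/\psi_j(\alpha)$. Then $T=Z_n-\tau$ is a sum of $n$ centred variables, and
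$$h'(\tau)=\tfrac12\psi_j(\alpha)^ne^{(1/2-\alpha)\tau}\,\tilde E\chi_\alpha(T),\qquad \chi_\alpha(z)=\begin{cases}e^{-\alpha z},&z>0,\\-e^{(1-\alpha)z},&z\le0.\end{cases}$$

We evaluate this by the usual proof of the local limit theorem [2, Chapter 10], allowing the law of the summands to vary. The tilted laws converge in norm to an atomless law, and $\tilde EW^{\pm\delta}$ stays bounded for some $\delta>0$. So the summands have variances tending to some $\sigma^2>0$ and bounded third absolute moments. Their characteristic function $\varphi$ therefore satisfies $\varphi(\xi/\sqrt n)^n\to e^{-\sigma^2\xi^2/2}$. Also, $|\varphi|$ converges uniformly to a continuous function that is less than 1 for $\xi\ne0$. Thus on each bounded interval we eventually have $|\varphi(\xi)|\le e^{-\eta\xi^2}$ for some fixed $\eta>0$.

Let $g$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and dominated convergence give
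$$\sigma\sqrt{2\pi n}\,\tilde Eg(T)\to\int g,\qquad \sup_z\sqrt n\,|\tilde Eg(T+z)|=O(1).$$
The indicator of a bounded interval lies between two such functions whose integrals are arbitrarily close [11]. Both statements therefore hold for these indicators. The functions $\chi_\alpha$ converge uniformly to the piecewise continuous $\chi_{\alpha_0}$ and have a common exponentially decaying bound. Using step functions on a bounded interval and the second statement outside it, we get
$$\sigma\sqrt{2\pi n}\,\tilde E\chi_\alpha(T)\to\frac1{\alpha_0}-\frac1{1-\alpha_0}<0 .$$
This contradicts $h'(\tau)\ge0$. $\square$

The next lemma lets us hold the KLDs fixed. Put $\mathbf m(w)=(1,w,w\ln w,-\ln w)$. A positive measure $\rho$ is a test with KLDs $a,b$ exactly when $\int\mathbf m\,d\rho=(1,1,a,b)$.

**Lemma 4.** Let $\rho$ be an atomless test and $J\subset(0,\infty)$ a compact interval with $\rho(J)>0$. For $v\in\mathbb R^4$ there is a bounded function $q_v$, linear in $v$ and zero outside $J$, such that $\int\mathbf m\,q_v\,d\rho=v$.

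*Proof.* A nontrivial linear combination of the coordinates of $\mathbf m$ is a nonzero analytic function, so it has finitely many zeros in $J$. Their Gram matrix $\Sigma$ in $L^2(J,\rho)$ is therefore invertible. Take $q_v=1_J\,\mathbf m\cdot\Sigma^{-1}v$. $\square$

Now fix $a>b>0$.

**Definition 1.** Let $F$ be a finite set of positive integers. An atomless test with $I(f_1|f_2)=a$ and $I(f_2|f_1)=b$ is *$F$-regular* if its support is an interval $[1/B,A]$ with $\infty>A>B>1$, and if (i) $G_n>0$ on $[1,A^n)$ for every $n\notin F$, and (ii) $G_n$ takes a negative value for every $n\in F$. $\square$

By Lemma 1(ii), such a test has a strictly TPP-asymmetric $R_n$ for every $n\notin F$. In particular, Lemmas 2 and 3 apply to it.

Our starting point is the bi-gamma model in which noise and signal have a common shape parameter $r>0$ and scales $1$ and $\lambda>1$. Its KLDs are $r(\lambda-1-\ln\lambda)$ and $r(\lambda^{-1}-1+\ln\lambda)$. Their ratio tends to $1$ as $\lambda\downarrow1$ and to $\infty$ as $\lambda\to\infty$. So we can choose $\lambda$ and $r$ to make them equal to $a$ and $b$. Call this test $\rho_{a,b}$.

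**Lemma 5.** There are $\emptyset$-regular tests arbitrarily close in norm to $\rho_{a,b}$.

*Proof.* We first show that $\rho_{a,b}$ has $G_n>0$ on $[1,\infty)$ for all $n$. Taking $n$ readings only replaces $r$ by $nr$, so let $n=1$. Put $d=r\ln\lambda$. Under $Q$, the density of $\ln W$ is proportional to $(x+d)^{r-1}e^{-\lambda x/(\lambda-1)}$ on $x>-d$. If $\pi$ is the density of $W$, then $H''(y)=\pi(y)$ and $(H^*)''(y)=y^{-3}\pi(1/y)$. It follows that $\Delta''(e^x)>0$ for $x>d$, while for $0<x<d$ it has the sign of
$$(r-1)\ln\frac{d+x}{d-x}-\frac{\lambda+1}{\lambda-1}\,x .$$
This expression is negative if $r\le1$. If $r>1$, it is strictly convex and vanishes at $0$. In either case there is a $y_0\ge1$ such that $\Delta$ is concave on $[1,y_0]$ and strictly convex on $[y_0,\infty)$. Since $\Delta(y)\to0$ as $y\to\infty$, we have $\Delta>0$ on $[y_0,\infty)$. Hence $y_0>1$, and concavity gives $G\ge G(y_0)>0$ on $[1,y_0]$.

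Next truncate. Apply Lemma 4 with $J=[1,2]$ and $v_j=\int_{w>j}\mathbf m\,d\rho_{a,b}\to0$, and set $\rho_j=(1_{(0,j]}+q_{v_j})\rho_{a,b}$. For large $j$ this is an atomless test with KLDs $a,b$ and support $[1/B,j]$, where $B=\lambda^r<j$. Also $\rho_j\to\rho_{a,b}$ in norm. Use Lemma 3 with $D=B$ for $n\ge N$, and (3) for $n<N$. For large $j$, they show that $\rho_j$ has $G_n>0$ on $[1,B^n]$ for all $n$. For $B^n<y<j^n$ we have $H_n^*(y)=0<H_n(y)$. $\square$

The central step destroys TPP-asymmetry for one chosen number $k$ of readings and for no other. We add rare readings with extreme likelihood ratios. Their effect involves the ratio $\{\psi(2)/\psi(-1)\}^{n-1}$, which increases with $n$, and we arrange for the effect to turn negative at $n=k$. One heavy group of the added readings is placed so that it restores the sign from $n=k+1$ on. A remote group takes care of samples that contain several rare readings.

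**Lemma 6.** Let $\rho$ be $F$-regular with support $[1/B,A]$, and let $k\notin F$ be a positive integer. There are numbers $L>M>2A$, a finite measure $\nu$ with support $[1/M,L]$, and a bounded function $q$, such that
$$\rho_p=(1-pq)\rho+p\nu$$
is $(F\cup\{k\})$-regular for arbitrarily small $p>0$.

*Proof. Step 1: the first-order term.* Given an atomless finite measure $\nu$ with support $[1/M,L]$, let $q=q_v$ come from Lemma 4 with $J=[1/B,A]$ and $v=\int\mathbf m\,d\nu$. For small $p$, the measure $\rho_p$ is then an atomless test with support $[1/M,L]$ and KLDs $a,b$. Its functions will carry a superscript $p$. Expanding the product measure gives, for each fixed $n$ and uniformly in $y\ge1$,
$$\Delta_n^p(y)=\Delta_n(y)+np\,\Phi_n(y)+O(p^2),\tag{5}$$
where $\Phi_n$ is the continuous function
$$\Phi_n(y)=\int E_Q\big[(wW_{n-1}-y)_+-(1-ywW_{n-1})_+\big]\,(\nu-q\rho)(dw)$$
and $W_{n-1}$ refers to $\rho$. If $y\ge A^n$, then $\Delta_n(y)=0$, and the integrand vanishes for $w\in J$. In that range, therefore,
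$$\Phi_n(y)=Eg_+(yU)-Eg_-(yV),\qquad g_+(z)=\int(w-z)_+d\nu,\quad g_-(z)=\int(1-zw)_+d\nu .\tag{6}$$
Here $U$ has the law of $1/W_{n-1}$ under $P$, and $V$ has the law of $W_{n-1}$ under $Q$. Their supports are $[A^{1-n},B^{n-1}]$ and $[B^{1-n},A^{n-1}]$, so that $yU,yV\ge1$. Moreover
$$EU=EV=1,\qquad EU^2=\psi(-1)^{n-1},\qquad EV^2=\psi(2)^{n-1}.$$

*Step 2: the choice of $\nu$.* Lemma 2(iii) gives $\psi(2)>\psi(-1)$. Set
$$c=\{\psi(2)/\psi(-1)\}^{k-3/2},\qquad \Gamma=A^kB^{k-1}.$$
Then
$$cEU^2-EV^2>0\ \text{ if } n<k,\qquad cEU^2-EV^2<0\ \text{ if } n=k.\tag{7}$$
For $L>M>\max(2,c)\Gamma$, put $\kappa=M^2-2M\Gamma+c\Gamma^2>0$, and define the positive measure
$$\nu_0(dw)=2w^{-3}1_{[1/M,1]}(w)\,dw+2c\,1_{[1,\Gamma]}(w)\,dw+2(M-c\Gamma)\,\delta_\Gamma(dw)+\frac\kappa L\,\delta_L(dw).$$
Write $\wedge$ for the minimum. For $\nu_0$ and $z\ge1$, direct integration gives
$$g_+(z)=M^2-2M(z\wedge\Gamma)+c(z\wedge\Gamma)^2-\kappa\,(z\wedge L)/L,\qquad g_-(z)=(M-z)_+^2 .$$
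So the expression (6) for $\nu_0$ differs by at most $\kappa y/L$ from
$$\Psi_n(y)=E\big[c(yU\wedge\Gamma)^2-2M(yU\wedge\Gamma)\big]+E\big[2M(yV\wedge M)-(yV\wedge M)^2\big].$$
We claim that, for large $M$,
$$\Psi_k(A^k)<0,\qquad \Psi_n(y)>0\quad\text{for all } n\ne k \text{ and } y\ge A^n.\tag{8}$$

If $y\ge2\Gamma B^{n-1}$, then $2\Gamma\le yV\wedge M\le M$. The second expectation in $\Psi_n$ is then at least $2M\Gamma$, and $\Psi_n(y)>0$.

The remaining pairs $(n,y)$, together with $(k,A^k)$, lie in the set $\mathcal C=\{A^n\le y\le2\Gamma B^{n-1}\}$. This set does not depend on $M$. It is compact, since $A>B$ leaves only finitely many $n$. For large $M$ we have $yV\le M$ throughout $\mathcal C$, and since $EU=EV$,
$$\Psi_n(y)=2M\,e_1+e_2,\qquad e_1=E(yU-\Gamma)_+,\quad e_2=cE(yU\wedge\Gamma)^2-y^2EV^2 .$$
Both $e_1\geq0$ and $e_2$ are continuous on $\mathcal C$ and free of $M$. We have $e_1=0$ exactly when $yB^{n-1}\le\Gamma$. This forces $n\le k$ and $e_2=y^2(cEU^2-EV^2)$. It happens at $(k,A^k)$, so (7) gives $\Psi_k(A^k)<0$. For $n\ne k$, (7) shows that $e_2>0$ wherever $e_1=0$. Hence $e_1$ is bounded away from zero on the compact set $\mathcal C\cap\{n\neq k,\ e_2\le0\}$. It follows that $2Me_1+e_2>0$ on $\mathcal C\cap\{n\ne k\}$ for large $M$, which proves (8).

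Fix such an $M$; note that $M>2\Gamma\geq2A$. Fix also $D\in(B,A)$, and let $\ell=\ln(M/B)/\ln(D/B)$. The set $\{A^n\le y\le MB^{n-1}\}$ is compact. We can therefore choose
$$L\ge4(MB^\ell)^3\tag{9}$$
so large that the expression (6) for $\nu_0$ satisfies
$$\Phi_k(A^k)<0,\qquad \Phi_n(y)>0\quad\text{for } n\ne k \text{ and } A^n\le y\le MB^{n-1}.\tag{10}$$
Finally, let $\nu$ be an atomless measure with support $[1/M,L]$, so close to $\nu_0$ in the weak topology that (10) still holds. This is possible because the integrand defining $\Phi_n$ is jointly continuous in $(w,y)$.

From now on $\nu$ is fixed, and $p$ tends to zero through the values $1,\frac12,\frac13,\dots$. By (5) and (10), $\Delta_k^p(A^k)<0$ for small $p$. By (3), the negative values required for $n\in F$ persist. It remains to prove that, for one small $p$ and all smaller ones in the sequence, $G_n^p>0$ on $[1,L^n)$ for every $n\notin F\cup\{k\}$. Put $y_n=\max(D^n,MB^{n-1})$.

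*Step 3: the range $1\le y\le y_n$.* For large $n$ we have $y_n=D^n$. So Lemma 3 settles all $n\ge N$, for some $N$ and all small $p$.

Consider one of the finitely many remaining $n\notin F\cup\{k\}$. If $y_n<A^n$, then $G_n>0$ on $[1,y_n]$, and (3) suffices. Otherwise $y_n=MB^{n-1}$. By (10) and continuity, $\Phi_n>0$ on $[y',y_n]$ for some $y'\in(1,A^n)$. On this interval $\Delta_n\ge0$, so (5) gives $\Delta_n^p>0$ for small $p$. On $[1,y']$ we again use (3).

*Step 4: the range $y_n<y<L^n$.* All probabilities now refer to $\rho_p$. If $y\ge M^n$, then $H_n^{*p}(y)=0<H_n^p(y)$. Otherwise let $j$ be the least integer with $M^jB^{n-j}>y$. Since $MB^{n-1}<y<M^n$, we have $2\le j\le n$. Since $y>D^n$, we have $(M/B)^j>(D/B)^n$, that is, $n<\ell j$.

The event $yW_n<1$ requires at least $j$ factors of $W_n$ to be smaller than $1/B$. Under noise, each factor is so with probability at most $c_1p$, where $c_1=\|\nu\|$. Hence
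$$H_n^{*p}(y)\le\binom nj(c_1p)^j\le(e\ell c_1p)^j.\tag{11}$$

Let $i=\lfloor j/2\rfloor$, so that $j/3\le i\le j/2$. Let $\mathcal E$ be the event that the first $i$ factors are all at least $L/2$. Its signal probability is $(c_2p)^i$, where $c_2=\int_{[L/2,L]}w\,d\nu>0$. On $\mathcal E$, (9) gives
$$W_i\ge2(MB^\ell)^{3i}\ge2(MB^\ell)^j\ge2M^jB^n>2y .$$
Thus $yQ(\mathcal E)\le\frac12P(\mathcal E)$, and by (1),
$$H_n^p(y)\ge\tfrac12(c_2p)^i\ge(c_2p/2)^{j/2}.\tag{12}$$
The bound (12) exceeds (11) once $c_2p/2>(e\ell c_1p)^2$. This condition holds for small $p$ and does not involve $n$ or $y$. $\square$

We can now prove the main result.

**Theorem 7.** Let $a>b>0$, and let $S$ be any set of positive integers. There are signal and noise densities $f_1,f_2$ on $(0,1)$ with the following properties.

(i) $I(f_1|f_2)=a$ and $I(f_2|f_1)=b$.

(ii) $R_n$ is strictly TPP-asymmetric for every $n\in S$, and mixed for every $n\notin S$.

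(iii) $R$ is strictly concave and continuously differentiable on $(0,1)$, and $\psi(\alpha)<\infty$ for every real $\alpha$.

The curve $R$ can be taken arbitrarily close, uniformly on $[0,1]$, to the bi-gamma curve of $\rho_{a,b}$. If $S$ omits only finitely many integers, $R$ can also be given a finite slope at the origin.

*Proof.* Since $a>b$, no $R_n$ of a test satisfying (i) can be symmetric, by (2), or TNP-asymmetric, by Lemma 2(i) with signal and noise exchanged. So $R_n$ is mixed whenever $G_n$ takes a negative value.

List the positive integers outside $S$ as $k_1<k_2<\cdots$, and let $F_i=\{k_1,\dots,k_i\}$. Let $\rho_0$ be a $\emptyset$-regular test from Lemma 5, and let $0<\epsilon_0<1$. We define $F_i$-regular tests $\rho_i$, with supports $[1/B_i,A_i]$, and numbers $\epsilon_i>0$ by induction. Given $\rho_{i-1}$ and $\epsilon_{i-1}$, apply Lemma 6 with $k=k_i$ and with $p$ so small that
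$$\int(w^{i+1}+w^{-i-1})\,d|\rho_i-\rho_{i-1}|\le\epsilon_{i-1}/2,\qquad \rho_i\ge(1-\epsilon_{i-1}/2)\rho_{i-1}.\tag{13}$$
The lemma gives $A_i>B_i>2A_{i-1}$. By (3), we can then choose $\epsilon_i\le\epsilon_{i-1}/2$ such that every atomless test within distance $\epsilon_i$ of $\rho_i$ has the following two properties:

(a) $G_n$ takes a negative value for each $n\in F_i$;

(b) $G_n>0$ on $[1,A_{i-1}]$ for each $n\in S$ with $n\le i$.

If the list is finite, the last $\rho_i$ satisfies (i)–(iii), and its slope at the origin is $A_i<\infty$.

If the list is infinite, (13) shows that $\rho_i$ converges in norm to an atomless measure $\rho$. It also shows that $\rho$ has finite moments of every real order and that $\int\mathbf m\,d\rho_i\to\int\mathbf m\,d\rho$. So $\rho$ is a test with KLDs $a,b$. For every $i$ we have $\|\rho-\rho_i\|\le\epsilon_i$ and $\rho\ge(1-\epsilon_i)\rho_i$. Since $A_i,B_i\to\infty$, the second inequality shows that $\rho$ has support $(0,\infty)$, which completes (iii). The first shows that $\rho$ satisfies (a) and (b) for every $i$. Thus $G_n$ takes a negative value for each $n\notin S$, while $G_n>0$ on $[1,\infty)$ for each $n\in S$. Lemma 1(ii) now gives (ii).

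Finally, $R(u)=\inf_{y>0}\{\int(1-y/w)_+\,w\,d\rho+yu\}$. So the uniform distance between two ROC curves is at most the norm distance between the signal laws $w\rho(dw)$. This is as small as we wish if $\rho_0$ is close to $\rho_{a,b}$ and $\epsilon_0$ is small. $\square$

**Corollary 8.** Let $a,b$ be positive and finite. A sequence of shapes is that of $R_1,R_2,\dots$ for some test with $I(f_1|f_2)=a$ and $I(f_2|f_1)=b$ if and only if one of the following holds:

(i) $a>b$, and each term is TPP-asymmetric or mixed;

(ii) $a<b$, and each term is TNP-asymmetric or mixed;

(iii) $a=b$, and the terms are all symmetric or all mixed.

*Proof.* By Lemma 2(i), a TPP-asymmetric term forces $a>b$, and a TNP-asymmetric term forces $a<b$. If some $R_n$ is symmetric, then (2), applied to $n$ readings, gives $a=b$ and $\psi(\alpha)=\psi(1-\alpha)$ on $(0,1)$. By uniqueness of the Laplace transform, $W$ under $Q$ and $1/W$ under $P$ then have the same law, so every $R_m$ is symmetric. This proves necessity.

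Theorem 7 realizes every sequence in (i). Exchanging signal and noise gives (ii). For (iii), let $\rho$ be the test of $N(\sqrt{2a},1)$ against $N(0,1)$, whose curves are all symmetric. Let $\nu$ be Lebesgue measure on $[3,4]$, and apply Lemma 4 with $J=[1,2]$ and $v=\int\mathbf m\,d\nu$. For small $p>0$, the test $(1-pq_v)\rho+p\nu$ has both KLDs equal to $a$, and $\Delta(3)=p/2\ne0$. By the necessity part, all its curves are mixed. $\square$

**4. Curves with finite slope at the origin.** When $S$ omits infinitely many integers, the curve built in Theorem 7 violates (P1). The next result shows that this cannot be avoided in general.

**Proposition 9.** Let $R$ be strictly concave with finite slope at the origin, and let $S$ be the set of $n$ for which $R_n$ is TPP-asymmetric. Then $2n\in S$ for all sufficiently large $n\in S$. In particular, $S$ is not the set of odd numbers.

*Proof.* Let $A=\sup W<\infty$, and let $n\in S$. Then $H_n^*(A^n)\le H_n(A^n)=0$, so $W\ge1/A$ and both KLDs are finite. Apply Lemma 3 with $\rho_j=\rho$ and $D=\sqrt A$. If $n$ is large, it gives $\Delta_{2n}>0$ on $(1,A^n]$.

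Now let $y\ge A^n$. Take independent variables $X_1,X_2$ with the law of $W_n$ under $Q$, and $X_1^*,X_2^*$ with the law of $1/W_n$ under $P$. All four are at most $A^n$. For $0<x\le A^n$ we have $y/x\ge1$, and so
$$E(xX_1-y)_+=xH_n(y/x)\ge xH_n^*(y/x)=E(xX_1^*-y)_+ .$$
Replacing one factor at a time gives
$$H_{2n}(y)=E(X_1X_2-y)_+\ge E(X_1X_2^*-y)_+\ge E(X_1^*X_2^*-y)_+=H_{2n}^*(y).$$
Lemma 1 now shows that $2n\in S$. $\square$

**5. Final comments.** The order of the KLDs tells us which way the ROC curve of a test cannot lean, and this holds for every number of readings. Corollary 8 shows that two unequal, finite KLDs tell us nothing more about the four shapes. Even if their exact values are known, together with the shape of $R_m$ for every $m\ne n$, the shape of $R_n$ is still undetermined. In this sense the theorem of [1], in the form of Lemma 2(i), cannot be improved.

In the language of [7], Theorem 7 says that for a suitable pair of output distributions, the numbers of compositions at which one privacy curve dominates the other can form any prescribed set. This is a statement about general pairs, and it makes no claim about particular subsampled mechanisms.

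Our examples are obtained from rare readings, and we give no lower bound on the size of the crossings they produce. We have also not determined exactly which sets $S$ occur for strictly concave curves satisfying (P1). Theorem 7 provides every set with finite complement, and Proposition 9 gives a necessary condition.

**References**

[1] Bhattacharya, B. and Hughes, G. (2015), On shape properties of the receiver operating characteristic curve, *Statistics and Probability Letters*, **103**, 73-79.

[2] Breiman, L. (1968), *Probability*, Addison-Wesley, Reading, MA.

[3] Cerf, R. and Petit, P. (2011), A short proof of Cramér's theorem in $\mathbb R$, *American Mathematical Monthly*, **118**, 925-931.

[4] Gneiting, T. and Vogel, P. (2018), Receiver operating characteristic (ROC) curves, arXiv:1809.04808.

[5] Green, D. M. and Swets, J. A. (1966), *Signal Detection Theory and Psychophysics*, Wiley, New York.

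[6] Hughes, G. and Bhattacharya, B. (2013), Symmetry properties of bi-normal and bi-gamma receiver operating characteristic curves are described by Kullback-Leibler divergences, *Entropy*, **15**, 1342-1356.

[7] Lebeda, C. J., Regehr, M., Kamath, G. and Steinke, T. (2024), Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition, arXiv:2405.20769.

[8] Liese, F. and Vajda, I. (2006), On divergences and informations in statistics and information theory, *IEEE Transactions on Information Theory*, **52**, 4394-4412.

[9] Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2021), From Blackwell dominance in large samples to Rényi divergences and back again, *Econometrica*, **89**, 475-506.

[10] Reid, M. D. and Williamson, R. C. (2011), Information, divergence and risk for binary experiments, *Journal of Machine Learning Research*, **12**, 731-817.

[11] Vaaler, J. D. (1985), Some extremal functions in Fourier analysis, *Bulletin of the American Mathematical Society*, **12**, 183-216.
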